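# Long-memory anchored method with optimal convergence exponent for Lipschitz monotone equations under non-vanishing relative errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equation $Fx=0$ for a monotone, $L$-Lipschitz operator on a real Hilbert space which has a zero within distance $R$ of the starting point. Each value of $F$ is available only up to an arbitrary relative error of fixed size $\delta<1$. The extragradient and the projection and contraction methods can then diverge, however small $\delta>0$ is. We introduce an anchored averaging method whose residual after $N$ evaluations is $O_\delta(LR\,N^{-\gamma_\delta}\log^3N)$, where $\gamma_\delta=\frac2\pi\arccos\delta$. We prove that no deterministic method can guarantee a residual of smaller order than $LR\,N^{-\gamma_\delta}$ in dimension at least $2N+2$. For Lipschitz pseudomonotone equations we assume only that directions within a fixed acute angle of the true values are known. We show that $(LR/\varepsilon)^{O(\log\log(LR/\varepsilon))}$ evaluations, independently of the dimension, suffice to visit a point with residual at most $\varepsilon$.

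**MSC:** 47H05; 47J25; 65K15; 65Y20; 90C33

**Keywords:** Monotone equations; Pseudomonotone; Variational inequalities; Fixed point; Relative error; Oracle complexity

## 1 Introduction

Throughout the paper, $H$ is a real Hilbert space and $F:H\to H$ is an operator. We consider the problem

$$\text{find}\quad x^\dagger\in H\quad\text{such that}\quad Fx^\dagger=0, \tag{1.1}$$

and write $Sol$ for its solution set. With $F$ monotone and Lipschitz continuous, (1.1) contains the fixed point problem for a Lipschitz pseudocontraction $T$, by taking $F=I-T$. Through the resolvent, it also contains the variational inequality

$$\text{find}\quad x^\dagger\in C\quad\text{such that}\quad\langle Bx^\dagger,y-x^\dagger\rangle\ge0\quad\forall y\in C, \tag{1.2}$$

where $C$ is nonempty, closed and convex and $B$ is monotone and Lipschitz continuous. The solution set of (1.2) is written $VI(C,B)$.

The classical method for these problems is the extragradient method (EGM) of Korpelevich [12]. For (1.1) it reads

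$$y_n=x_n-\nu Fx_n,\qquad x_{n+1}=x_n-\nu Fy_n. \tag{1.3}$$

The projection and contraction method (PCM) of He [8] replaces the second step by a relaxed projection onto a half-space containing $Sol$:

$$y_n=x_n-\nu Fx_n,\qquad x_{n+1}=x_n-\beta\frac{\langle x_n-y_n,Fy_n\rangle}{\|Fy_n\|^2}Fy_n,\qquad\beta\in(0,2). \tag{1.4}$$

For monotone Lipschitz operators, the residual of the EGM after $N$ steps is $O(N^{-1/2})$ [4]. Anchoring the iterates at the starting point, an idea of Halpern [6], improves this to $O(N^{-1})$ [24]. That order is optimal [16, 17].

Jolaoso and Aphane [11] combined the PCM with inertia, a line search and a viscosity step, and studied its strong convergence for pseudomonotone variational inequalities and strict pseudocontractions. Their example of a nonmonotone operator is a monotone operator multiplied by a positive function. The lengths of its values are distorted, but their directions are exact.

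This raises the question of how much distortion of the directions can be tolerated. Suppose that in place of $F$ we can evaluate only a mapping $A:H\to H$ with

$$\|Ax-Fx\|\le\delta\|Fx\|\quad\forall x\in H, \tag{1.5}$$

where $\delta\in[0,1)$ is fixed. Nothing else is assumed about $A$, not even continuity. Condition (1.5) describes rounding to a fixed number of significant digits, biased compression, unknown componentwise scaling, and inner problems solved to a fixed relative accuracy.

The mappings $A$ and $F$ have the same zeros. However, the inequality $\langle Ax,x-x^\dagger\rangle\ge0$, on which (1.3) and (1.4) rest, can fail at every $x\ne x^\dagger$. For each $\delta>0$, these methods and the method of [11] can diverge on a linear problem in the plane (Example 4.1).

Earlier results on relative errors need some additional structure. Gradient descent tolerates every $\delta<1$ in smooth minimization [18], where the objective function provides a descent argument. Rockafellar's proximal point theorem [20] requires summable tolerances. Solodov and Svaiter [22] allow a constant tolerance in the proximal subproblem, but their correction step uses an exact value of the operator. Other results assume that the errors have zero mean [10], or that they are known and can be fed back [2]. The closest work is that of Vasin et al. [23], who treat (1.5) for strongly monotone equations. Their admissible value of $\delta$ tends to zero as the condition number grows. We know of no earlier dimension-free guarantee for merely monotone equations under (1.5) with a fixed $\delta>0$.

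In this paper we show that every $\delta<1$ can be tolerated, and we determine its effect on the convergence exponent. Put

$$\gamma_\delta=\frac2\pi\arccos\delta .$$

Let $F$ be $L$-Lipschitz continuous with a zero within distance $R$ of the starting point.

1. If $F$ is monotone, a method with one evaluation per step finds, after $N$ evaluations, a point with residual $O_\delta(LR\,N^{-\gamma_\delta}\log^3N)$ (Theorem 3.6).
2. If $\dim H\ge2N+2$, every deterministic method has residual at least $\frac14\gamma_\delta^2LR\,(N+1)^{-\gamma_\delta}$ on some affine monotone problem (Theorem 3.10).
3. Suppose that $F$ is only pseudomonotone, and that we receive only unit vectors within a fixed acute angle of its values. Then a point with residual at most $\varepsilon$ is visited within $(LR/\varepsilon)^{O(\log\log(LR/\varepsilon))}$ evaluations. The constant depends only on the angle (Theorem 3.15).

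For example, errors of 50% give the exponent $2/3$. For every $\delta<1/\sqrt2$, the exponent is larger than the exponent $1/2$ of the EGM with exact values.

Several ingredients are classical. Our first method is a mean value iteration in the sense of Mann [14], with the weights of a discrete fractional derivative [13]. For linear systems, the relation between the order of a fractional derivative and its sector of stability is due to Matignon [15]. Our nonlinear analysis uses a symmetric multiplier of the kind introduced by Zames and Falb [25]. The lower bound combines the resisting oracle argument of [16, 17] with an estimate of the angle between past and future, as in Helson and Szegő [9]. The method for pseudomonotone operators uses subproblems on balls, which are studied for minimization in [5]. Minimization from gradient directions or comparisons is treated in [19, 21].

## 2 Preliminaries

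We write $P_C$ for the metric projection onto $C$, $K(z,r)$ for the closed ball with centre $z$ and radius $r$, and $\rightharpoonup$ for weak convergence. Logarithms are natural.

**Definition 2.1** An operator $F:H\to H$ is

(i) *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$;

(ii) *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y$;

(iii) *$L$-Lipschitz continuous* if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y$.

A mapping $T$ is a *pseudocontraction* if $I-T$ is monotone. Nonexpansive and strictly pseudocontractive mappings are Lipschitz pseudocontractions.

*Remark 2.2* Condition (1.5) implies

$$(1-\delta)\|Fx\|\le\|Ax\|\le(1+\delta)\|Fx\|. \tag{2.1}$$

Squaring (1.5) gives $2\langle Ax,Fx\rangle\ge\|Ax\|^2+(1-\delta^2)\|Fx\|^2\ge2\sqrt{1-\delta^2}\,\|Ax\|\|Fx\|$. Hence the angle between $Ax$ and $Fx$ is at most $\arcsin\delta$.

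**Lemma 2.3** ([1]) *Let $B:H\to H$ be monotone and continuous.*

(i) *The zero set of $B$ is closed and convex. If $x_n\rightharpoonup x$ and $Bx_n\to0$, then $Bx=0$.*

(ii) *Let $C$ be nonempty, closed and convex, and let $\nu>0$. For each $x\in H$ there is a unique point $Jx$ with $Jx=P_C(x-\nu BJx)$. The mappings $J$ and $I-J$ are firmly nonexpansive, and the fixed point set of $J$ is $VI(C,B)$.*

**Lemma 2.4** ([3]) *If $F$ is pseudomonotone and continuous and $C$ is nonempty, bounded, closed and convex, then $VI(C,F)\ne\emptyset$.*

If $p\in VI(K(z,r),F)$, then $p$ minimizes $\langle Fp,\cdot\rangle$ over the ball. Therefore

$$p=z-r\frac{Fp}{\|Fp\|}\quad\text{whenever }Fp\ne0. \tag{2.2}$$

**Lemma 2.5** (Hilbert's inequality [7]) *The matrix $(1/(i+j+1))_{i,j\ge0}$ has norm $\pi$ on $\ell^2$.*

The next lemma is Parseval's identity in the complexification of $H$.

**Lemma 2.6** *Let $(k_j)_{j\in\mathbb Z}$ be real and summable, with symbol $k(t)=\sum_jk_je^{ijt}$. The convolution $(\mathcal Ku)_n=\sum_jk_ju_{n-j}$ on $\ell^2(\mathbb Z;H)$ satisfies*

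$$\|\mathcal Ku\|\le\max_t|k(t)|\,\|u\|,\qquad\langle u,\mathcal Ku\rangle\ge\min_t\operatorname{Re}k(t)\,\|u\|^2 .$$

*The composition of two convolutions has the product of their symbols as its symbol.*

Finally, for $\gamma\in(0,1)$ we define $a_j=a_j(\gamma)$ by

$$(1-z)^\gamma=1-\sum_{j\ge1}a_jz^j. \tag{2.3}$$

Thus $a_1=\gamma$ and $a_{j+1}=\frac{j-\gamma}{j+1}a_j$. These numbers are positive and their sum is $1$.

## 3 Main results

We first present the method for monotone operators, then show that its exponent is optimal, and finally treat pseudomonotone operators. For the first part we make the following assumptions.

**Assumption 3.1**

A. $F:H\to H$ is monotone and $L$-Lipschitz continuous.

B. $Sol\ne\emptyset$, and $R=\operatorname{dist}(x_0,Sol)$ for the starting point $x_0$.

C. $A:H\to H$ satisfies (1.5) with $\delta\in[0,1)$.

D. The parameters satisfy $0<\gamma<\gamma_\delta$ and $0<\lambda\le\Delta/(10L)$, where $\Delta=\cos(\gamma\pi/2)-\delta$.

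*Remark 3.2* Since the cosine is concave on $[0,\pi/2]$,

$$1\ge\Delta\ge(1-\delta)(1-\gamma/\gamma_\delta)>0. \tag{3.1}$$

**Algorithm 3.3** Long-memory anchored method

*Initialization:* Choose $x_0\in H$, $N\ge3$, $\gamma$ and $\lambda$. Put $\sigma=N^{-1/(N-1)}$ and $\ell=(1-\sigma^2)^\gamma$.

*Step 1:* For $n=0,\dots,N-1$, compute

$$w_n=x_0+\sum_{j=1}^n\sigma^{2j}a_j\,(y_{n-j}-x_0),\qquad y_n=w_n-\lambda Aw_n. \tag{3.2}$$

*Step 2:* Return a point $\widehat w\in\{w_0,\dots,w_{N-1}\}$ which minimizes $\lambda\|Aw_n\|+\ell\|w_n-x_0\|$.

Each $w_n$ is a convex combination of the anchor $x_0$ and all the earlier points $y_j$. The method uses $N$ evaluations of $A$. Since $(1-1/N)^{N-1}\ge1/e\ge1/N$, we have $\sigma\le1-1/N$. Also $1-\sigma^2\le2\log N/(N-1)$. Hence

$$\frac1N\le\ell\le\Big(\frac{3\log N}{N}\Big)^\gamma. \tag{3.3}$$

The convergence proof needs two lemmas. The first compares the observed value at $w_n$ with the true value at $y_n$.

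**Lemma 3.4** *Under Assumption 3.1, $\|Aw_n-Fy_n\|\le(\delta+\Delta/2)\|Fy_n\|$ for $0\le n<N$.*

*Proof* Put $t=2\lambda L\le\Delta/5$. By (2.1),

$$\|Fw_n-Fy_n\|\le\lambda L\|Aw_n\|\le t\|Fw_n\|.$$

Thus $\|Fy_n\|\ge(1-t)\|Fw_n\|$ and $\|Aw_n-Fy_n\|\le(\delta+t)\|Fw_n\|$. The claim follows because

$$\frac{\delta+t}{1-t}\le\delta+\frac{2t}{1-t}\le\delta+\frac\Delta2 .\qquad\square$$

The second lemma combines the monotonicity inequalities for all pairs of iterates. For a sequence $u=(u_n)_{n\in\mathbb Z}$, write $\tilde u_n=\sigma^{-n}u_n$. Let

$$p(t)=(1-\sigma e^{it})^\gamma,$$

and let $P$, $\Lambda$ and $U$ be the convolutions with symbols $p$, $|p|$ and $|p|/p$. These symbols are smooth and $p(-t)=\overline{p(t)}$, so their coefficients are real and summable. Since $|\arg p|\le\gamma\pi/2$, Lemma 2.6 gives

$$\Lambda=UP,\qquad\|U\|\le1,\qquad\langle u,Uu\rangle\ge\cos(\gamma\pi/2)\|u\|^2. \tag{3.4}$$

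**Lemma 3.5** *Let Assumption 3.1 hold and let $x^*\in Sol$. Suppose that $\tilde u\in\ell^2(\mathbb Z;H)$, and put $f_n=F(x^*+u_n)$. Then $\tilde f\in\ell^2(\mathbb Z;H)$ and $\langle\tilde f,\Lambda\tilde u\rangle\ge0$.*

*Proof* The first claim follows from $\|f_n\|\le L\|u_n\|$.

Let $c_j$ be the coefficients of $|p|$, and put $v(z)=\sigma(z+z^{-1})/(1+\sigma^2)$. For $z=e^{it}$, (2.3) gives

$$|p(t)|=(1+\sigma^2)^{\gamma/2}\big(1-v(z)\big)^{\gamma/2}=(1+\sigma^2)^{\gamma/2}\Big(1-\sum_{m\ge1}a_m(\gamma/2)\,v(z)^m\Big).$$

Every power of $v$ has nonnegative, symmetric Laurent coefficients. Hence $c_j=c_{-j}\le0$ for $j\ne0$. Moreover $v(\sigma)=1$ and $\sum_ma_m(\gamma/2)=1$. Rearranging a series of nonnegative terms, we obtain

$$\sum_j|c_j|\sigma^j<\infty,\qquad\sum_jc_j\sigma^j=0.$$

Therefore $\sum_kc_{n-k}\sigma^{-k}=0$ for every $n$, and

$$\begin{aligned}
\langle\tilde f,\Lambda\tilde u\rangle&=\sum_{n,k}c_{n-k}\sigma^{-n-k}\langle f_n,u_k-u_n\rangle\\
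&=\frac12\sum_{n\ne k}(-c_{n-k})\sigma^{-n-k}\langle f_n-f_k,u_n-u_k\rangle\ge0 .
\end{aligned}$$

The last inequality is the monotonicity of $F$. The rearrangements are valid because the absolute values of the terms in the first double sum add up to at most $\sum_j|c_j|(1+\sigma^j)\|\tilde f\|\|\tilde u\|$. $\square$

We can now prove the convergence theorem.

**Theorem 3.6** *Under Assumption 3.1, the output of Algorithm 3.3 satisfies*

$$\lambda\|A\widehat w\|+\ell\|\widehat w-x_0\|\le\frac{24\,\ell R}{\Delta}. \tag{3.5}$$

*In particular, with $\gamma=\gamma_\delta(1-1/\log N)$ and $\lambda=\Delta/(10L)$,*

$$\|F\widehat w\|\le\frac{2000}{(1-\delta)^3}\,\frac{LR\log^3N}{N^{\gamma_\delta}}. \tag{3.6}$$

*Proof* Let $x^*=P_{Sol}x_0$. For $0\le n<N$, put

$$u_n=y_n-x^*,\qquad f_n=Fy_n,\qquad g_n=Aw_n,\qquad h_n=\Big(1-\sum_{j=1}^n\sigma^{2j}a_j\Big)(x_0-x^*).$$

Set all four sequences equal to zero for $n<0$. By (3.2), for every $n<N$,

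$$u_n-\sum_{j\ge1}\sigma^{2j}a_ju_{n-j}=h_n-\lambda g_n. \tag{3.7}$$

For the analysis only, we continue these sequences without errors. For $n\ge N$, let $u_n$ be the solution of

$$u_n+\lambda F(x^*+u_n)=\sum_{j\ge1}\sigma^{2j}a_ju_{n-j},$$

which exists because $\lambda L<1$. Put $f_n=g_n=F(x^*+u_n)$ and $h_n=0$. Then (3.7) holds for all $n\in\mathbb Z$.

Since $\langle f_n,u_n\rangle\ge0$, for $n\ge N$ we have $\|u_n\|\le\sum_j\sigma^{2j}a_j\|u_{n-j}\|$. By induction, $\sigma^{-2n}\|u_n\|$ is bounded. Hence $\tilde u$, $\tilde f$ and $\tilde g$ belong to $\ell^2(\mathbb Z;H)$. Multiplying (3.7) by $\sigma^{-n}$ and using Lemma 3.4, we get

$$P\tilde u=\tilde h-\lambda\tilde g,\qquad\|\tilde g-\tilde f\|\le(\delta+\Delta/2)\|\tilde f\|.$$

Lemma 3.5 and (3.4) now give

$$\begin{aligned}
0\le\langle\tilde f,UP\tilde u\rangle&=\langle\tilde f,U\tilde h\rangle-\lambda\langle\tilde f,U\tilde f\rangle-\lambda\langle\tilde f,U(\tilde g-\tilde f)\rangle\\
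&\le\|\tilde f\|\|\tilde h\|-\lambda\Big(\cos\frac{\gamma\pi}2-\delta-\frac\Delta2\Big)\|\tilde f\|^2 .
\end{aligned}$$

The bracket equals $\Delta/2$. Since $\|\tilde g\|\le2\|\tilde f\|$, it follows that

$$\lambda\|\tilde g\|\le\frac4\Delta\|\tilde h\|. \tag{3.8}$$

Next we estimate $\tilde h$. By (2.3),

$$0\le1-\sum_{j=1}^n\sigma^{2j}a_j=\ell+\sum_{j>n}\sigma^{2j}a_j\le\ell+\sigma^{2n}.$$

Let $W=(\sum_{n=0}^{N-1}\sigma^{-2n})^{1/2}$. Then $(\sum_{n=0}^{N-1}\sigma^{2n})^{1/2}=\sigma^{N-1}W=W/N$. Together with (3.3), this gives

$$\|\tilde h\|\le R(\ell+1/N)W\le2\ell RW. \tag{3.9}$$

It remains to control the distance from the anchor. Write $|v|_N=(\sum_{n=0}^{N-1}\sigma^{-2n}\|v_n\|^2)^{1/2}$. We have $\sum_j\sigma^ja_j=1-(1-\sigma)^\gamma\le1-\ell/2$. By (3.2) and the triangle inequality,

$$|w-x_0|_N\le(1-\ell/2)\,|y-x_0|_N\le(1-\ell/2)\,|w-x_0|_N+\lambda|g|_N .$$

Hence $\ell|w-x_0|_N\le2\lambda|g|_N$. Combining this with (3.8) and (3.9), we obtain

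$$W\min_{0\le n<N}\big(\lambda\|g_n\|+\ell\|w_n-x_0\|\big)\le\lambda|g|_N+\ell|w-x_0|_N\le3\lambda\|\tilde g\|\le\frac{24\,\ell RW}{\Delta}.$$

This proves (3.5).

For the stated parameters, (3.1) gives $\Delta\ge(1-\delta)/\log N$, and (3.3) gives $\ell\le3eN^{-\gamma_\delta}\log N$. By (2.1) and (3.5),

$$\|F\widehat w\|\le\frac{240\,LR\,\ell}{(1-\delta)\Delta^2}.$$

Since $720e<2000$, (3.6) follows. $\square$

The theorem also yields a self-adaptive version, a strongly convergent version and a linear rate under an error bound.

**Corollary 3.7** *Suppose that conditions A–C of Assumption 3.1 hold.*

(i) *There is a method which uses none of $L$, $R$, $\delta$, makes $O(N\log^2N)$ evaluations, and satisfies (3.6) with another absolute constant for all $N\ge N_0(L,\delta)$.*

(ii) *Let $H$ be separable, and fix $\gamma,\lambda$ as in condition D. For $N\ge3$, one can compute a point $x_N$ with $N\lceil\log N\rceil$ evaluations so that $x_N\to P_{Sol}x_0$ strongly and $\|Fx_N\|=o((\log N/N)^\gamma)$.*

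(iii) *Suppose that $\|Fx\|\ge\mu\operatorname{dist}(x,Sol)$ for all $x$, where $0<\mu\le L$. For each $\gamma\in(0,\gamma_\delta)$, restarting Algorithm 3.3 halves the distance to $Sol$ every $O_{\delta,\gamma}((L/\mu)^{1/\gamma})$ evaluations.*

*Proof* (i) Let $m=\lceil\log N\rceil$. Run Algorithm 3.3 for every

$$\gamma\in\{1/m,\dots,(m-1)/m\},\qquad\lambda\in\{2^{-m},2^{-m+1},\dots,2^m\},$$

and keep the output with the smallest value of $\|A\widehat w\|$. For large $N$, one of these pairs satisfies $1/m\le\gamma_\delta-\gamma\le2/m$ and $\Delta/(20L)\le\lambda\le\Delta/(10L)$. For that pair, $\Delta\ge(1-\delta)/m$ and $\ell\le3e^2N^{-\gamma_\delta}\log N$. Now apply (3.5) and (2.1).

(ii) Let $(z_i)$ be dense in $H$. Run Algorithm 3.3 from each $z_i$ with $i\le\lceil\log N\rceil$. Among the outputs, let $x_N$ minimize

$$\Phi_N(w)=\|w-x_0\|+\frac\lambda\ell\|Aw\|.$$

By (3.5), $\Phi_N(x_N)\le\|z_i-x_0\|+24\operatorname{dist}(z_i,Sol)/\Delta$ for each such $i$. Taking $z_i$ close to $\bar x=P_{Sol}x_0$ gives $\limsup_N\Phi_N(x_N)\le\|\bar x-x_0\|$.

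In particular, $(x_N)$ is bounded and $Fx_N\to0$. By Lemma 2.3(i), every weak cluster point lies in $Sol$. It is no farther from $x_0$ than $\bar x$ is, so it equals $\bar x$. Thus $x_N\rightharpoonup\bar x$ and $\|x_N-x_0\|\to\|\bar x-x_0\|$, which gives strong convergence. The bound on $\Phi_N$ then forces $\|Ax_N\|/\ell\to0$.

(iii) By (3.6), $\operatorname{dist}(\widehat w,Sol)\le c(\delta,\gamma)(L/\mu)N^{-\gamma}\operatorname{dist}(x_0,Sol)$. Choose $N$ so that the factor is at most $1/2$. $\square$

Theorem 3.6 applies directly to $F=I-T$ for a Lipschitz pseudocontraction $T$ with a fixed point. For variational inequalities it gives the following result, in which the projected step needs only a fixed relative accuracy.

**Corollary 3.8** *Let $B:H\to H$ be monotone and $L_B$-Lipschitz continuous, with $VI(C,B)\ne\emptyset$. Put $r(x)=x-P_C(x-\nu Bx)$, where $\nu>0$. Suppose that for each $x$ we can compute a point $Qx$ with*

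$$\|Qx-P_C(x-\nu Bx)\|\le\kappa\|r(x)\|,\qquad\text{where}\quad\delta:=\kappa+(1+\kappa)\nu L_B<1.$$

*Then Algorithm 3.3, with $A=I-Q$, $L=1$ and the parameters of (3.6), gives*

$$\|r(\widehat w)\|\le\frac{4000}{(1-\delta)^3}\,\frac{\log^3N}{N^{\gamma_\delta}}\operatorname{dist}\big(x_0,VI(C,B)\big).$$

*Proof* Let $J$ be as in Lemma 2.3(ii), and put $F=I-J$. This operator is monotone and $1$-Lipschitz, and its zero set is $VI(C,B)$. Moreover,

$$\|r(x)-Fx\|=\|P_C(x-\nu BJx)-P_C(x-\nu Bx)\|\le\nu L_B\|Fx\|.$$

Hence $A$ satisfies (1.5) and $\|r(x)\|\le2\|Fx\|$. Apply (3.6). $\square$

We turn to the lower bound. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Put $E_k=\operatorname{span}\{e_j:j<k\}$, and let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{e_j:j\le k\}$.

**Lemma 3.9** *Let $\delta\in(0,1)$ and $\gamma=\gamma_\delta$. There are an affine monotone operator $F_0$ on $\mathbb R^{N+1}$ and a zero $x^\circ\ne0$ of $F_0$ such that*

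(i) *$F_0$ is $(4/\gamma)$-Lipschitz and $\|x^\circ\|^2\le(N+1)^\gamma/\gamma$;*

(ii) *$\|F_0x\|\ge1/\|x^\circ\|$ for all $x\in E_N$;*

(iii) *$\|F_0x-\Pi_kF_0x\|\le\delta\|F_0x\|$ for all $x\in E_k$ and $0\le k\le N$.*

*Proof* Put $b=(1-\gamma)/2$, so that $0<b<1/2$ and $\sin\pi b=\delta$. Write

$$\varphi(z)=(1-z)^{-b}=\sum_{j\ge0}\varphi_jz^j,\qquad(1-z)^{b-1}=\sum_{j\ge0}\eta_jz^j .$$

The coefficients are positive and decreasing, and

$$\varphi_j=\prod_{i=1}^j\Big(1-\frac{1-b}i\Big)\le(j+1)^{b-1},\qquad\eta_j=\prod_{i=1}^j\Big(1-\frac bi\Big)\le(j+1)^{-b}.$$

In particular, $\sum_j\varphi_j^2\le1+1/\gamma$.

Let $Z$ be the shift given by $Ze_j=e_{j+1}$ for $j<N$ and $Ze_N=0$. Let $\mathbf 1=(1,\dots,1)^\top$, and define

$$G=\varphi(Z),\qquad M=G(I-Z)G^\top,\qquad F_0x=Mx-Ge_0,\qquad x^\circ=(G^\top)^{-1}\mathbf 1 .$$

The operator $F_0$ is monotone because $\|Z\|\le1$. It vanishes at $x^\circ$ because $(I-Z)\mathbf 1=e_0$.

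(i) Since $G^{-1}=(I-Z)^b$, we have $x^\circ_j=\eta_{N-j}$. Hence

$$\|x^\circ\|^2\le\sum_{j=1}^{N+1}j^{-2b}\le\frac{(N+1)^\gamma}{\gamma}.$$

Set $\varphi_j=0$ for $j<0$, and let $d_j=\varphi_j-\varphi_{j-1}$. Then $M_{ij}=\sum_{l\ge0}d_{i-l}\varphi_{j-l}$. The same sum over all $l\in\mathbb Z$ defines a section of the Toeplitz matrix with symbol $(1-z)|\varphi(z)|^2$ on $|z|=1$. This symbol has modulus $|1-z|^\gamma\le2$. The terms with $l<0$ contribute, in absolute value, at most

$$\sum_{l\ge1}(\varphi_{i+l-1}-\varphi_{i+l})\varphi_{j+l}\le\varphi_i\varphi_j .$$

Therefore $\|M\|\le2+\sum_j\varphi_j^2\le4/\gamma$.

(ii) For $x\in E_N$ we have $(G^\top x)_N=0$. Thus

$$\langle F_0x,x^\circ\rangle=\langle(I-Z)G^\top x-e_0,\mathbf 1\rangle=(G^\top x)_N-1=-1,$$

and (ii) follows from the Cauchy–Schwarz inequality.

(iii) Let $x\in E_k$. Since $G^\top$ is upper triangular, $(I-Z)G^\top x-e_0$ is the coefficient vector of a polynomial $q$ of degree at most $k$. The entries of $F_0x$ are the first $N+1$ Taylor coefficients of $\psi=\varphi q$.

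For $z=e^{it}$ with $0<t<2\pi$, we have $1-z=2\sin(t/2)e^{i(t-\pi)/2}$. Hence on the circle

$$\psi=\chi\zeta,\qquad\chi=\varphi/\overline\varphi=e^{-ib(t-\pi)},\qquad\zeta=\overline\varphi\,q.$$

The function $\zeta$ has the same $L^2$ norm as $\psi$, and its Fourier coefficients $\zeta_j$ vanish for $j>k$. Direct integration shows that the Fourier coefficients of $\chi$ are $\chi_m=\sin(\pi b)/(\pi(m+b))$. Consequently,

$$\psi_{k+1+m}=\frac\delta\pi\sum_{j\ge0}\frac{\zeta_{k-j}}{m+j+1+b},\qquad m\ge0.$$

By Lemma 2.5, $\sum_{j>k}\psi_j^2\le\delta^2\sum_{j\ge0}\psi_j^2$. Equivalently,

$$(1-\delta^2)\sum_{j>k}\psi_j^2\le\delta^2\sum_{j\le k}\psi_j^2 .$$

This remains true when the sum on the left is restricted to $j\le N$, which is (iii). $\square$

By a *deterministic method with $N$ evaluations* we mean any rule which chooses points $z_0,\dots,z_N$, where $z_k$ depends only on $x_0,L,R,\delta,N$ and $Az_0,\dots,Az_{k-1}$. The point $z_N$ is the output. No span condition is imposed.

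**Theorem 3.10** *Let $\delta\in(0,1)$, $L,R>0$, $x_0\in H$ and $\dim H\ge2N+2$. For every deterministic method with $N$ evaluations, there are an affine, monotone, $L$-Lipschitz operator $F$ with a zero at distance $R$ from $x_0$, and a mapping $A$ satisfying (1.5), such that*

$$\min_{0\le k\le N}\|Fz_k\|\ge\frac{\gamma_\delta^2}{4}\,\frac{LR}{(N+1)^{\gamma_\delta}}.$$

*Proof* We may assume that $x_0=0$. Let $\gamma=\gamma_\delta$, and take $F_0$ and $x^\circ$ from Lemma 3.9. For $x\in\mathbb R^{N+1}$, put $A_0x=\Pi_kF_0x$, where $k$ is the least nonnegative index with $x\in E_k$. By Lemma 3.9(iii), and since $\Pi_{N+1}=I$, the pair $(F_0,A_0)$ satisfies (1.5).

Let $s=R/\|x^\circ\|$. For orthonormal vectors $v_0,\dots,v_N\in H$, define $Ve_j=v_j$ and

$$Fx=\frac{\gamma Ls}4\,VF_0(V^*x/s),\qquad Ax=\frac{\gamma Ls}4\,VA_0(V^*x/s).$$

Then $F$ is affine, monotone and $L$-Lipschitz. It vanishes at $sVx^\circ$, which has norm $R$, and $A$ satisfies (1.5).

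We choose the vectors $v_k$ while the method runs. Once $z_k$ is known, take a unit vector $v_k$ orthogonal to $v_0,\dots,v_{k-1}$ and to $z_0,\dots,z_k$. There are at most $2N+1$ such conditions. All later vectors are also orthogonal to $z_k$, so $V^*z_k\in E_k$. Therefore $Az_k$ is determined by $v_0,\dots,v_k$, and it can be returned to the method before the later vectors are chosen.

At the end, all the answers agree with a single pair $(F,A)$, and $V^*z_k\in E_N$ for every $k$. By Lemma 3.9(i) and (ii),

$$\|Fz_k\|\ge\frac{\gamma LR}{4\|x^\circ\|^2}\ge\frac{\gamma^2LR}{4(N+1)^\gamma}.\qquad\square$$

*Remark 3.11* The exponent is optimal even for firmly nonexpansive fixed point problems, and hence for inexact proximal steps. Let $0<\delta_1<\delta$ and $t=(\delta-\delta_1)/2$. Take $F$ and $A$ from Theorem 3.10 with $L=1$ and error level $\delta_1$, and put $T=(I+tF)^{-1}$. Since $x-Tx=tFTx$, we have $\|tFx-(x-Tx)\|\le t\|x-Tx\|$. Thus

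$$\|tAx-(x-Tx)\|\le\delta\|x-Tx\|,\qquad\|x-Tx\|\ge\frac t2\|Fx\|.$$

This gives a lower bound of order $N^{-\gamma_{\delta_1}}$, and $\gamma_{\delta_1}\to\gamma_\delta$ as $\delta_1\uparrow\delta$.

We now weaken both the hypothesis on the operator and the available information. Pseudomonotonicity is unchanged when $F$ is multiplied by a positive function, so it is natural to discard the lengths of the values altogether.

**Assumption 3.12**

A. $F:H\to H$ is pseudomonotone and $L$-Lipschitz continuous, and has a zero in $K(x_0,R)$.

B. For each $x$ we can evaluate a unit vector $Dx$ with $\langle Fx,Dx\rangle\ge\cos\theta\,\|Fx\|$, where $\theta\in[0,\pi/2)$ is fixed.

**Algorithm 3.13** Recursive ball method

*Initialization:* Choose $\varepsilon\in(0,LR]$. Put

$$\alpha=\frac1{\cos\theta},\qquad m=\Big\lceil256\alpha^2\log\frac{3\alpha LR}\varepsilon\Big\rceil,\qquad\tau=\frac1{4m},$$

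$$q=\frac1{128\alpha^2},\qquad s=\frac\tau{8\alpha},\qquad k=\Big\lceil\frac{4\alpha}{s\tau}\Big\rceil .$$

For $0\le j\le m$, put

$$r_j=\frac{\varepsilon}{3\alpha L}\big(1+(1-\tau)q\big)^j,\qquad\alpha_j=\frac{2\alpha}{(1-2\tau)^j}.$$

*Step 1:* Define $Q_0(z)=2\alpha Dz$.

*Step 2:* Given the procedure $Q_j$, define $Q_{j+1}(z)$ as follows. Put $v_0=Q_j(z)$. For $i=0,\dots,k-1$, compute

$$u_i=Q_j(z-qr_jv_i),\qquad\bar v_i=(1-s)v_i+su_i,\qquad v_{i+1}=\alpha_j\frac{\bar v_i}{\|\bar v_i\|}.$$

Return $Q_{j+1}(z)=v_k/(1-2\tau)$.

*Step 3:* Compute $Q_m(x_0)$.

By induction $\|Q_j(z)\|=\alpha_j$, and $\bar v_i\ne0$ because $s<1/2$. Bernoulli's inequality gives $\alpha_j\le4\alpha$ for $j\le m$.

**Lemma 3.14** *Let Assumption 3.12 hold, and let $0\le j\le m$. Suppose that $\|Fx\|>\varepsilon$ at every point where $D$ is evaluated during the computation of $Q_j(z)$. Then every $p\in VI(K(z,r_j),F)$ satisfies*

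$$Fp\ne0\qquad\text{and}\qquad\langle Fp,Q_j(z)\rangle\ge\|Fp\|.$$

*Proof* Let $j=0$. Then $\|Fp-Fz\|\le Lr_0<\|Fz\|/(3\alpha)$. Hence $Fp\ne0$ and

$$\langle Fp,2\alpha Dz\rangle\ge2\|Fz\|-\tfrac23\|Fz\|=\tfrac43\|Fz\|\ge\|Fp\|.$$

Suppose that the claim holds for some $j<m$. Let $p\in VI(K(z,r_{j+1}),F)$, and put $n^*=(z-p)/r_{j+1}$, so that $\|n^*\|\le1$.

Consider one of the calls $u=Q_j(z-qr_jv)$ made by $Q_{j+1}(z)$. The first call has $v=0$. By Lemma 2.4, there is a point $p'\in VI(K(z-qr_jv,r_j),F)$. By the induction hypothesis and (2.2), the unit vector $n=Fp'/\|Fp'\|$ is defined and

$$\langle n,u\rangle\ge1,\qquad p'-p=r_{j+1}n^*-qr_jv-r_jn. \tag{3.10}$$

We distinguish two cases.

CASE A: $\langle n,p'-p\rangle\ge0$. Since $\langle n,n^*\rangle\le1-\frac12\|n-n^*\|^2$ and $r_{j+1}-r_j=(1-\tau)qr_j$, (3.10) gives

$$\langle n,v\rangle\le1-\tau-\frac{\|n-n^*\|^2}{2q}. \tag{3.11}$$

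Using $\langle n,u\rangle\ge1$, we obtain

$$\langle n^*,u-v\rangle\ge\tau+\frac{\|n-n^*\|^2}{2q}-\|n-n^*\|\|u-v\|\ge\tau-\frac q2\|u-v\|^2. \tag{3.12}$$

CASE B: $\langle n,p'-p\rangle<0$. By pseudomonotonicity, $\langle Fp,p'-p\rangle<0$. Hence $Fp\ne0$, and (2.2) gives $n^*=Fp/\|Fp\|$. It follows from (3.10) that $qr_j\langle n^*,v\rangle>r_{j+1}-r_j$, that is,

$$\langle n^*,v\rangle>1-\tau. \tag{3.13}$$

Put $\xi_i=\langle n^*,v_i\rangle$. Inequality (3.13) is impossible for $v=0$, so the first call is in Case A. For that call, (3.11) gives $\|n-n^*\|\le\sqrt{2q}=1/(8\alpha)$. Hence $\xi_0\ge1-\alpha_j/(8\alpha)\ge1/2$.

Now suppose that $\xi_i\ge1/2$, and write $d=u_i-v_i$. Since $s\|d\|\le8\alpha s=\tau$,

$$\langle n^*,\bar v_i\rangle\ge\xi_i-\tau\ge\tfrac14 .$$

Also $\|\bar v_i\|^2=\alpha_j^2-s(1-s)\|d\|^2$, so

$$\frac{\alpha_j}{\|\bar v_i\|}\ge1+\frac{s(1-s)\|d\|^2}{2\alpha_j^2}\ge1+2sq\|d\|^2 .$$

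The normalization therefore gives

$$\xi_{i+1}\ge\langle n^*,\bar v_i\rangle+\frac{sq}2\|d\|^2=\xi_i+s\Big(\langle n^*,d\rangle+\frac q2\|d\|^2\Big).$$

In Case A, (3.12) yields $\xi_{i+1}\ge\xi_i+s\tau$. In Case B, (3.13) yields $\xi_{i+1}\ge\xi_i-\tau>1-2\tau$. In both cases $\xi_{i+1}\ge1/2$, so these conclusions hold for all $i<k$.

If all $k$ steps were in Case A, then $\xi_k\ge1/2+4\alpha>\|v_k\|$, which is impossible. So Case B occurs at least once. This shows that $Fp\ne0$ and $n^*=Fp/\|Fp\|$. After that step, the inequality $\xi_i\ge1-2\tau$ is preserved in both cases. Thus $\langle n^*,Q_{j+1}(z)\rangle=\xi_k/(1-2\tau)\ge1$. $\square$

**Theorem 3.15** *Under Assumption 3.12, Algorithm 3.13 evaluates $D$ at no more than $m^{4m}$ points, and at least one of them satisfies $\|Fx\|\le\varepsilon$. For fixed $\theta$, as $LR/\varepsilon\to\infty$,*

$$m^{4m}=\Big(\frac{LR}\varepsilon\Big)^{O(\log\log(LR/\varepsilon))},$$

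*with a constant that depends only on $\theta$.*

*Proof* The number of evaluations is $(k+1)^m$. Since $k=\lceil512\alpha^2m^2\rceil$ and $m\ge256\alpha^2$, we have $k+1\le2m^3+2\le m^4$. Moreover,

$$r_m\ge r_0(1+3q/4)^m\ge r_0e^{qm/2}\ge R.$$

Hence $K(x_0,r_m)$ contains a zero of $F$, and this zero belongs to $VI(K(x_0,r_m),F)$. If $\|Fx\|>\varepsilon$ at all evaluated points, this contradicts Lemma 3.14. The last assertion follows from the definition of $m$. $\square$

*Remark 3.16*

(a) Theorems 3.6 and 3.10 determine the optimal dimension-free residual of deterministic methods under (1.5), up to a factor $O_\delta(\log^3N)$. The restriction $\delta<1$ is necessary, since $A=0$ satisfies (1.5) with $\delta=1$.

(b) Theorem 3.6 needs no summability of the errors, no exact operator values, no unbiasedness and no strong monotonicity; compare [10, 20, 22, 23]. Corollary 3.7(iii) gives linear convergence for strongly monotone equations for every $\delta<1$, whatever the condition number.

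(c) Theorem 3.15 does not say which evaluated point has a small residual. If values satisfying (1.5) are available, one can take $\theta=\arcsin\delta$ and $Dx=Ax/\|Ax\|$, stopping if $Ax=0$. By (2.1), the evaluated point with the least $\|Ax\|$ then has residual at most $\varepsilon(1+\delta)/(1-\delta)$.

(d) By Remark 2.2, Theorem 3.10 also applies under Assumption 3.12. In that setting, for $\theta>0$, deterministic methods need $\Omega_\theta((LR/\varepsilon)^{\pi/(\pi-2\theta)})$ evaluations in high dimension.

## 4 Examples

The following examples are worked out analytically. They compare the new methods with earlier ones and exhibit operators that are not pseudomonotone but are covered by Theorem 3.6.

*Example 4.1* Identify $\mathbb R^2$ with $\mathbb C$. Let $\delta=\sin\theta\in(0,1)$ with $0<\theta<\pi/2$, let $\omega>0$, and put

$$Fx=i\omega x,\qquad Ax=ax,\qquad a=i\omega\cos\theta\,e^{i\theta}.$$

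Then $F$ is monotone and $|a-i\omega|=\delta\omega$, so (1.5) holds. However, $\operatorname{Re}a=-\omega\sin\theta\cos\theta<0$.

Apply (1.3) or (1.4) to $A$ with any fixed stepsize $\nu$. One step multiplies the iterate by

$$\zeta=1-\beta\nu a+O(\omega^2),$$

where $\beta=1$ for the EGM. For small $\omega$ we have $\operatorname{Re}\zeta>1$, so both methods diverge from every nonzero starting point.

The same happens for Algorithm 3.3 of [11]. In its notation, take $C=H$, $T=I$, $f=0$, $\theta_n=0$, $\beta_n=1/2$ and $\alpha_n<1/2$. For small $\omega$, the line search accepts its first trial step, and

$$x_{n+1}=\Big(\frac12+\Big(\frac12-\alpha_n\Big)\zeta\Big)x_n .$$

The factors are nonzero and tend to $(1+\zeta)/2$, whose modulus exceeds $1$. This does not contradict [11], because $A$ is not pseudomonotone. By contrast, (3.6) holds uniformly for $\omega\le L$.

*Example 4.2* Let $H=L^2([0,1])$, and let $(Fx)(t)=\int_0^tx(s)\,ds$ be the Volterra operator, which is monotone and Lipschitz continuous. In [11] it is multiplied by a positive number depending on $x$. We let the factor depend on $t$ as well:

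$$(Ax)(t)=b(x,t)(Fx)(t),\qquad1-\delta\le b(x,t)\le1+\delta.$$

Here $b$ is unknown, measurable in $t$, and otherwise arbitrary. Then (1.5) holds.

In general $A$ is not pseudomonotone. Take $b(x,t)=\frac12+t$, and let $x\ne0$ have mean zero. With $X=Fx$, integration by parts gives

$$\langle Ax,x\rangle=\int_0^1\Big(\frac12+t\Big)X(t)X'(t)\,dt=-\frac12\|X\|^2<0,$$

although $A0=0$. Theorem 3.6 applies with $\delta=1/2$ and gives the residual bound $O(N^{-2/3}\log^3N)$.

*Example 4.3* Let $H=H_1\times\dots\times H_d$, and let $F=(F_1,\dots,F_d)$ satisfy condition A of Assumption 3.12. For instance, $F_i$ may be the gradient of the loss of player $i$ with respect to that player's strategy. Suppose that each player reports only the direction $D_ix=F_ix/\|F_ix\|$, or any unit vector if $F_ix=0$. The relative sizes of the blocks are then unknown. The unit vector $Dx=d^{-1/2}(D_1x,\dots,D_dx)$ satisfies

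$$\langle Fx,Dx\rangle=d^{-1/2}\sum_i\|F_ix\|\ge d^{-1/2}\|Fx\|.$$

Theorem 3.15 applies with $\alpha=\sqrt d$, whatever the dimensions of the spaces $H_i$.

## 5 Conclusion

A solvable Lipschitz monotone equation in a Hilbert space can be solved at a polynomial, dimension-free rate when every operator value has an arbitrary relative error of fixed size $\delta<1$. Among deterministic methods, the optimal exponent is $\frac2\pi\arccos\delta$. The upper bound extends to Lipschitz pseudocontractions and to Lipschitz monotone variational inequalities with inexact projected steps. For Lipschitz pseudomonotone equations, uniformly acute directions suffice to visit an approximate zero with a nearly polynomial number of evaluations.

Our bounds count operator evaluations. Algorithm 3.3 stores all its iterates, and the constants in Algorithm 3.13 are too large for practical use. We have not determined whether the factor $\log^3N$ can be removed, whether randomization improves the exponent, or whether Theorem 3.15 holds with a polynomial bound. We have also not treated the common solution problem of [11] with errors in both operators.
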